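# The Worst-Case Distortion of Decentralized MMSE List Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized benchmark for list estimation, $k$ agents observe an unknown $d$-dimensional vector independently, each reports its posterior mean, and only the best report is scored. We ask what this benchmark guarantees in additive Gaussian noise of variance $\sigma^2$ when the prior is known to the agents but otherwise arbitrary. The worst-case distortion tends to zero, but only logarithmically in $k$, and its order changes between dimensions two and three. For $d=1$ it is asymptotic to $\kappa\sigma^2/(2\ln k)$, with an explicit constant $\kappa\approx0.231$. For $d=2$ it has order $\sigma^2/\ln k$. For every $d\ge3$ it is asymptotic to
$$\frac{(d-2)^2\sigma^2}{32}\,\frac{(\ln\ln k)^2}{\ln k}.$$
A centralized list built from one observation achieves order $k^{-2/d}$ for all priors. The proofs rest on sharp bounds for the distance from a random point to the means of bounded exponential tilts of its own law.

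## I. Introduction

The posterior mean is the best single estimate under squared error. Zlatanov, Gohari, Shahrivari and Rudakov [1] examined what happens when $k$ agents each compute it from a private observation and only the estimate nearest to the truth counts. They proved polynomial lower bounds on the distortion $D_2(k)$ of this *decentralized MMSE benchmark*. They compared these with the distortion $D_1(k)=\Theta(k^{-2/d})$ of the best list of $k$ candidates formed from one observation. They gave no upper bound on $D_2(k)$.

This leaves a basic question: what do $k$ such agents guarantee, whatever the prior? Even convergence to zero uniformly over priors is not obvious. Every agent is pulled toward the bulk of the same prior, so there may be likely values of the unknown that no agent comes near.

We answer the question for additive Gaussian noise. A uniform guarantee exists, but the number of agents it requires is at least exponential in the reciprocal of the distortion. From dimension three on there is a further loss. Almost all of the prior mass can lie just outside a cone without attracting any agent's estimate, and this costs a factor of order $(\ln\ln k)^2$.

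### A. Choice of performance criterion

We study the supremum of $D_2(k)$ over priors, with the agents always using the true prior. The slow decay is therefore not caused by model mismatch. The same supremum is known for the centralized list [2], so the two architectures can be compared directly.

### B. Contributions

**(1) Worst-case asymptotics:** We determine the order of the worst-case distortion in every dimension, and its leading constant for every $d\ne2$.

**(2) Inequalities for exponential tilts:** For an arbitrary law $\mu$, we bound the distance from a sample of $\mu$ to the means of its tilts of norm at most $r$. The distance is $O(1/r)$ for $d\le2$. For $d\ge3$ and laws of bounded scale, the sharp bound is $\frac{d-2}{2}\frac{\ln r}{r}$ to leading order.

**(3) Least favorable priors:** Three atoms are asymptotically least favorable for $d=1$. For $d\ge3$, one atom and two spheres suffice.

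**(4) Fixed priors:** For a Gaussian prior the decay exponent is $\min\{2/d,\mathrm{SNR}\}$. For a uniform prior on an interval the distortion has order $(\ln k)^{-3/2}$. For $d\ge3$, one compactly supported prior can make $D_2(k)\ln k$ unbounded.

### C. Related works

The closest work is [1], whose small-ball method gives $D_2(k)=\Omega(k^{-2/d})$ for bounded error densities and $\Omega(k^{-2/(d+\beta)})$ for densities vanishing to order $\beta$. Merhav [2] gives Bayesian and minimax lower bounds for centralized lists. Agents with independent side information about a discrete unknown are studied in [3], [4]. We know of no earlier prior-free rate for $D_2(k)$.

For the uniform law on a convex body, Kalai and Vempala [5] showed that a tilt of norm $r$ brings the mean within $d/r$ of the corresponding supporting hyperplane. Straszak and Vishnoi [6] bound the tilt needed to approximate a prescribed mean for structured discrete supports. Our bounds require no such structure, and concern a typical sample.

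We borrow three ideas. The planar proof uses the maximal inequality for arbitrary measures on a line (see [7]); its analogue for uncentered balls fails in higher dimensions [8]. The proof for $d\ge3$ uses the device of Dudley [9] and Bronshtein and Ivanov [10], which discretizes a convex surface through the sum of a point and its normal. The Jensen bound on the posterior variance in Appendix A localizes an argument found in [11].

### D. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{L^p}$ for norms of random variables, and $a_+=\max\{a,0\}$. Throughout,
$$T=\sqrt{2\ln k},\qquad \gamma=\frac{d-2}{2}.$$
Asymptotic notation refers to $k\to\infty$ with $d$ fixed. The positive constants $c,C$ may change from line to line and depend only on $d$ unless stated otherwise.

### E. Paper structure

Section II defines the worst-case distortions. Section III states the main results and derives the main theorem from its ingredients. Section IV treats particular priors, and Section V concludes. The longer proofs are in the appendices.

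## II. Problem Formulation and Worst-Case Distortions

Let $X\in\mathbb R^d$ have a law $P$ with finite second moment, and let
$$Y_i=X+\sigma N_i,\qquad i=1,\dots,k,$$
where the $N_i$ are i.i.d. $\mathcal N(0,I)$ and independent of $X$.

### A. Centralized list

The centralized distortion is
$$D_1(k;P)=\inf_{g_1,\dots,g_k}\mathbb E\min_i\|X-g_i(Y_1)\|^2 .$$
By [2, Proposition 1] and its proof, $\sup_PD_1(k;P)$ is the optimal $k$-point quantization error of $\mathcal N(0,\sigma^2I)$. By Zador's theorem [12, Theorem 6.2], this is $\Theta(\sigma^2k^{-2/d})$.

### B. Decentralized MMSE benchmark

With $g(y)=\mathbb E[X\mid Y_1=y]$, define
$$D_2(k;P)=\mathbb E\min_i\|X-g(Y_i)\|^2,\qquad \overline D_2(k)=\sup_PD_2(k;P).$$
Rescaling shows that $\overline D_2(k)$ is proportional to $\sigma^2$. Except in the statement of Theorem 1, we take $\sigma=1$.

### C. Modeling remarks and scope

*Remark 1 (The loss comes from the rule).* Agents who ignore the prior and report $Y_i$ achieve $\mathbb E\min_i\|N_i\|^2=\Theta(k^{-2/d})$ for every $P$.

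*Remark 2 (The noise law matters).* With Laplace noise and $X$ uniform on $\{-1,1\}$, the likelihood ratio is bounded. The posterior mean then stays away from $\pm1$, and the benchmark distortion does not tend to zero.

## III. Main Results in General Dimension

### A. The worst-case distortion

Define
$$\kappa=\max_{0<m\le2,\ u>0}\ \frac{mu^2}{u\sinh(m+u)+m(1-e^{-m-u})}\approx0.231. \tag{1}$$
The maximum exists because the ratio is at most $mu/\sinh(m+u)$. The only numerical fact we use about $\kappa$ is $\kappa>0.2308$, which follows by taking $(m,u)=(1,1.2)$.

**Theorem 1.** *As $k\to\infty$,*
$$\frac{\overline D_2(k)}{\sigma^2}=\begin{cases}(1+o(1))\,\dfrac{\kappa}{2\ln k},& d=1,\\[3mm] \Theta\!\left(\dfrac1{\ln k}\right),& d=2,\\[3mm] (1+o(1))\,\dfrac{(d-2)^2}{32}\,\dfrac{(\ln\ln k)^2}{\ln k},& d\ge3.\end{cases}$$

Thus distortion $D$ is guaranteed by $\Theta(D^{-d/2})$ centralized candidates. The benchmark needs $\exp\Theta(1/D)$ agents for $d\le2$, and $\exp\Theta(D^{-1}\ln^2(1/D))$ agents for $d\ge3$.

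The proof is in Section III-D, after its three ingredients.

### B. Reduction to exponential tilts

The observations densely fill a ball of radius about $T$ around $X$ and rarely leave it. The relevant quantity is therefore
$$\Delta_P(x,r)=\min_{\|y-x\|\le r}\|x-g(y)\| .$$

**Lemma 1.** *Fix $q>0$. Uniformly over priors $P$ and Borel sets $G$,*
$$D_2(k;P)\ge(1-o(1))\,\mathbb E\,\Delta_P(X,T+1)^2, \tag{2}$$
$$\sqrt{D_2(k;P)}\le\big\|\Delta_P(X,T-2)\mathbf 1_G(X)\big\|_{L^2}+C\,P(G^c)^{1/4}+O(T^{-q}). \tag{3}$$

*Proof:* See Appendix A. ∎

Let $\mu$ be a finite nonzero measure with all exponential moments finite. Write $\mu_t$ for the probability measure proportional to $e^{\langle t,x\rangle}\mu(dx)$, and $m_\mu(t)$ for its mean. Put
$$\delta_\mu(x,r)=\min_{\|t\|\le r}\|x-m_\mu(t)\| .$$
Posterior means are tilted means: for any $x_0\in\mathbb R^d$,
$$g(x_0+t)=m_{P^{x_0}}(t),\qquad\text{where } P^{x_0}(dx)=e^{-\|x-x_0\|^2/2}P(dx). \tag{4}$$

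**Theorem 2.** *Let $\mu$ be a probability measure on $\mathbb R^d$ with all exponential moments finite, and let $r,s>0$.*

*(a) If $d=1$, then $\int\delta_\mu(x,r)^2\,\mu(dx)\le\kappa/r^2$. Equality holds for a symmetric law on at most three points.*

*(b) If $d=2$, then $\mu\{x:\delta_\mu(x,r)>s/r\}\le Ce^{-s/\sqrt2}$.*

*(c) If $d\ge3$ and $r\ge3$, then*
$$\mu\big\{x\in[-\tfrac12,\tfrac12]^d:\delta_\mu(x,r)>s/r\big\}\le C(s+\ln r)^{d+1}\,r^{\gamma}e^{-s}\int(1+\|w\|)^{d/2}\mu(dw).$$

*Proof:* See Appendix B. ∎

### C. Least favorable priors for $d\ge3$

Write $x=(v,h)\in\mathbb R^{d-1}\times\mathbb R$. Let $U_{\rho,h}$ be the uniform law on the sphere $\{\|v\|=\rho\}\times\{h\}$, so that $U_{0,0}$ is the unit atom at the origin.

**Proposition 1.** *Let $d\ge3$. Fix $\rho,h_0,\pi_0,\pi_1>0$ and $\tau\in(0,\frac12)$, and set*
$$\mathcal K=\{(v,h):\|v\|\le\rho h/h_0\},\qquad \lambda=(1-2\tau)\gamma\,\frac{\ln T}{T}.$$
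*Let $P=\pi_1U_{\tau\rho+\lambda,\,\tau h_0}+P'$ be a prior such that $P'$ is supported in $\mathcal K$ and $P'\ge\pi_0(U_{0,0}+U_{\rho,h_0})$. Then, uniformly over such $P'$,*
$$D_2(k;P)\ge(1-o(1))\,\frac{\pi_1\lambda^2}{1+\rho^2/h_0^2}.$$

*Proof:* See Appendix C. ∎

We call the three components the *apex*, the *base* (at height $h_0$) and the *target* (at height $\tau h_0$). The target protrudes from the cone by $\lambda$.

*Remark 3 (Why dimension three).* An observation of size $T$ selects a fraction of about $T^{-\gamma}$ of the mass of a sphere, whereas an atom suffers no such dilution. Protruding by $\lambda$ gains a likelihood factor of at most about $e^{T\lambda}$. Until $e^{T\lambda}$ reaches roughly $T^\gamma$, the apex or the base outweighs the target. In the plane the spheres are pairs of points, and the effect disappears.

### D. Proof of Theorem 1

The case $d=1$ is proved in Appendix D. It also gives the lower bound for $d=2$, because a prior supported on a line has the same distortion as in the scalar model. For $d\ge3$, apply Proposition 1 with $h_0=1$, $\rho=\pi_0=\tau$ and $\pi_1=1-2\tau$. Letting $\tau\downarrow0$ after $k\to\infty$ gives
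$$\overline D_2(k)\ge(1-o(1))\,\gamma^2(\ln T)^2/T^2 .$$

For the upper bounds, put $r=T-2-\sqrt d$ and partition $\mathbb R^d$ into unit grid cubes $Q$ with centers $c_Q$. By (4),
$$\Delta_P(x,T-2)\le\delta_{P^{c_Q}}(x,r)\qquad(x\in Q).$$
Moreover $P\le e^{d/8}P^{c_Q}$ on $Q$, and
$$\sum_Q\int(1+\|w-c_Q\|)^{d/2}P^{c_Q}(dw)\le C .$$
Apply Theorem 2 to each $P^{c_Q}$, normalized and translated, and sum over $Q$. The variable $Z=r\Delta_P(X,T-2)$ then satisfies
$$\mathbb P(Z>s)\le\begin{cases}Ce^{-s/\sqrt2},&d=2,\\ C(s+\ln r)^{d+1}r^\gamma e^{-s},&d\ge3.\end{cases}$$

For $d=2$ this gives $\|Z\|_{L^2}\le C$, and (3) with $G=\mathbb R^d$ and $q=1$ yields $\overline D_2(k)=O(T^{-2})$.

For $d\ge3$, let $s_*=\gamma\ln r+(d+1)\ln\ln r$. Then $\mathbb P(Z>s_*+u)\le C(1+u)^{d+1}e^{-u}$ for $u\ge0$, so $\|Z\|_{L^2}\le s_*+C$. By (3),
$$\sqrt{\overline D_2(k)}\le\frac{\gamma\ln T+O(\ln\ln T)}{T}.$$
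This matches the lower bound. Substituting $T^2=2\ln k$ and $\ln T\sim\frac12\ln\ln k$ finishes the proof. ∎

*Remark 4 (Smooth priors).* Theorem 1 also holds with the supremum restricted to smooth, compactly supported densities, which satisfy the hypotheses of [1, Theorem 1]. Indeed, the priors in our lower bounds have compact support. Under mollification, their posterior means stay bounded and converge locally uniformly, so $D_2(k;P)$ converges for each fixed $k$.

## IV. Specializations and Examples

### A. Gaussian prior

**Proposition 2.** *If $P=\mathcal N(0,\mathrm{SNR}\cdot I)$, then $D_2(k;P)=k^{-\min\{2/d,\ \mathrm{SNR}\}+o(1)}$.*

*Proof:* Write $S=\mathrm{SNR}$. Then $X-g(Y_i)=\frac{S}{1+S}(V-N_i)$, where $V=X/S\sim\mathcal N(0,I/S)$. The event $\{\|V\|>T+2,\ \max_i\|N_i\|\le T+1\}$ has probability $k^{-S+o(1)}$. Together with the bound $\Omega(k^{-2/d})$ of [1, Section IV-B], this proves the lower bound.

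Given $V=v$, let $n=ke^{-(\|v\|+1)^2/2}$. For $a\le1$ we have $\mathbb P(\min_i\|v-N_i\|>a)\le e^{-cna^d}$. Integrate this bound, and use the Cauchy–Schwarz inequality on the event that the minimum exceeds $1$. For $0<\beta\le2/d$ this gives
$$\mathbb E\min_i\|v-N_i\|^2\le C(1+\|v\|^2)\min\{1,n^{-2/d}\}\le C(1+\|v\|^2)\,n^{-\beta}.$$
If also $\beta<S$, the expectation over $V$ is $O(k^{-\beta})$. ∎

The noisiest simulations in [1, Section V] have $\mathrm{SNR}=1/25$ and $d\in\{1,4,10\}$. Their exponent is thus $1/25$ in all three dimensions, which is consistent with the slow decay reported there.

### B. Uniform prior

**Proposition 3.** *If $P$ is uniform on $[0,1]$, then $D_2(k;P)\sim\frac23(2\ln k)^{-3/2}$.*

*Proof:* The function $g$ is increasing, $g(1-y)=1-g(y)$, and Laplace's method gives $g(-y)\sim1/y$ as $y\to\infty$. For $r=T+O(1)$, uniformly in $x\in[0,1]$,
$$\Delta_P(x,r)=\Big(\frac{1+o(1)}{T}-\min\{x,1-x\}\Big)_+ .$$
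Hence $\mathbb E\Delta_P(X,r)^2\sim\frac23T^{-3}$. Apply Lemma 1 with $G=\mathbb R$ and $q=2$. ∎

### C. A single prior exhibiting the iterated logarithm

The prior in Proposition 1 depends on $k$. This dependence can be removed at an arbitrarily small cost.

**Proposition 4.** *Let $d\ge3$ and $\varepsilon_k\to0$. There is a compactly supported $P$ such that $D_2(k;P)\ge\varepsilon_k(\ln\ln k)^2/\ln k$ for infinitely many $k$.*

*Proof:* Choose pairwise disjoint caps of the unit sphere, with centers $e_j$ and angular radii $2\alpha_j<1$, for $j\ge1$. Let $\Sigma_j$ be the set of unit vectors at angle $\alpha_j$ from $e_j$. Then
$$\mathcal K_j=\{x:\langle u,x\rangle\le1\text{ for all }u\in\Sigma_j\}$$
is a circular cone with apex $e_j/\cos\alpha_j$, and $\Sigma_j$ is a cross-section of its boundary.

On $\mathcal K_j$, place the configuration of Proposition 1 with base $\Sigma_j$, $\tau=1/4$ and $k=k_j$. Give each of its three components mass $2^{-j}/3$. Let $P$ be the sum of these configurations.

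If a unit vector $u$ lies outside cap $j$, then $\langle u,x\rangle\le\cos\alpha_j$ on the $j$th apex and base. Take $k_j$ so large that $\lambda\le1-\cos\alpha_j$. The whole $j$th configuration then lies in every other cone $\mathcal K_i$.

Proposition 1 therefore applies to each $j$. For large $k_j$ it gives $D_2(k_j;P)\ge c_j(\ln\ln k_j)^2/\ln k_j$. Neither $c_j>0$ nor the threshold for $k_j$ depends on the other $k_i$. It remains to take the $k_j$ increasing, with $\varepsilon_{k_j}\le c_j$. ∎

## V. Conclusion

In Gaussian noise, the best of $k$ independent posterior means converges to the truth uniformly over priors. The worst-case distortion has order $1/\ln k$ in dimensions one and two, and $(\ln\ln k)^2/\ln k$ in all higher dimensions. It is governed by the values that the agents' estimates cannot reach.

We have not determined the leading constant for $d=2$, nor shown that $\overline D_2(k)\ln k$ converges in that case. The results are asymptotic for fixed $d$, and bounds that are sharp jointly in $d$ and $k$ remain open.

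## Appendix A. Proof of Lemma 1

We have
$$\mathbb P\big(\max_i\|N_i\|>T+1\big)\le Ck(T+1)^de^{-(T+1)^2/2}=o(1),$$
and this event is independent of $X$. Outside it, every error is at least $\Delta_P(X,T+1)$. This proves (2).

For (3) we first bound the Lipschitz constant of $g$. Its Jacobian is the posterior covariance. By Jensen's inequality, the operator norm of that matrix is at most
$$\mathbb E[\|X-y\|^2\mid Y_1=y]\le4\ln\frac{\int e^{-\|w-y\|^2/4}P(dw)}{\int e^{-\|w-y\|^2/2}P(dw)} .$$
For a grid cube $Q$ with center $c_Q$, let
$$M_Q=\int e^{-\|w-c_Q\|^2/8}P(dw). \tag{5}$$
For the unit grid, $\sum_QM_Q\le C$.

Suppose that $P(Q)>0$, $x\in Q$ and $\|y-x\|\le T$. Since $\|w-y\|^2\ge\frac12\|w-c_Q\|^2-\|y-c_Q\|^2$, the numerator above is at most $e^{(T+\sqrt d)^2/4}M_Q$. The denominator is at least $e^{-(T+\sqrt d)^2/2}P(Q)$. So on the ball of radius $T$ about $x$, the map $g$ is Lipschitz with constant
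$$K(x)=3(T+\sqrt d)^2+4\big(\ln(M_Q/P(Q))\big)_+ .$$
Because $(\ln a)_+^2\le a$, we obtain $\|K(X)\|_{L^2}\le CT^2$.

Let $\eta=T^{-q-2}$. Given $X=x$, fix a point $y^*$ attaining $\Delta_P(x,T-2)$. Each $Y_i$ lies within $\eta$ of $y^*$ with probability at least $c\eta^de^{-(T-1)^2/2}$. Hence the event
$$\mathcal E=\big\{\min_i\|X-g(Y_i)\|>\Delta_P(X,T-2)+\eta K(X)\big\}$$
has probability at most $\exp(-c\eta^de^{T})=O(T^{-4q})$.

On $\mathcal E\cup\{X\notin G\}$, bound the minimum by
$$\|X-g(Y_1)\|=\big\|N_1-\mathbb E[N_1\mid Y_1]\big\|,$$
whose $L^4$ norm is at most $C$. The inequalities of Minkowski and Hölder now give (3). ∎

## Appendix B. Proof of Theorem 2

Let $\ell_t(x)=\langle t,x\rangle-\ln\int e^{\langle t,w\rangle}\mu(dw)$. This function is affine in $x$ and concave in $t$, and
$$\mu_t=e^{\ell_t}\mu,\qquad\nabla_t\ell_t(x)=x-m_\mu(t),\qquad\ell_t(m_\mu(t))=\int\ell_t\,d\mu_t\ge0. \tag{6}$$
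The last integral is nonnegative because it is a relative entropy.

### A. The line

By scaling, take $r=1$. We may assume that $\mu$ is not a point mass, so that $m_\mu$ is strictly increasing. Translate $\mu$ so that $m_\mu(\pm1)=\pm m$, where $m>0$. Then $\delta_\mu(x,1)=(|x|-m)_+$.

Adding the identities $\int(x-m)e^xd\mu=0$ and $\int(-x-m)e^{-x}d\mu=0$ gives
$$\int\psi\,d\mu=0,\qquad\text{where }\psi(x)=x\sinh x-m\cosh x .$$
Let $\beta=-\min\psi>0$. It suffices to prove
$$(|x|-m)_+^2\le\kappa\,\big(1+\psi(x)/\beta\big). \tag{7}$$
This is clear for $|x|\le m$. By symmetry, let $x=a=m+u$ with $u>0$.

*Case $m\le2$.* For $x\ge0$ we have $\psi'(x)\ge x\cosh x-\sinh x\ge0$, so $\beta=m$. Also
$$m+\psi(a)=u\sinh a+m(1-e^{-a}).$$
Thus (7) follows from (1).

*Case $m>2$.* For $x\ge0$,
$$2e^{-m}\psi(x)=(x-m)e^{x-m}-(x+m)e^{-x-m}.$$
It follows that $e^{-1}\le2e^{-m}\beta\le e^{-1}+2e^{-2}$ and $2e^{-m}\psi(a)\ge ue^u-4e^{-4}$. Therefore
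$$\frac{\beta u^2}{\beta+\psi(a)}\le\frac{0.64\,u^2}{0.29+ue^u}\le0.64\cdot0.36<\kappa .$$
The middle inequality uses $e^u\ge eu$ for $u\le2$ and $e^u\ge3u$ for $u\ge2$. This proves (7).

*Equality.* Let $(m,u)$ attain (1), and put $a=m+u$. If $\psi(a)<0$, then $u<ae^{-a}/\cosh a$. Since $1-e^{-a}\ge ae^{-a/2}$, we would get
$$\kappa\le\frac{u^2}{1-e^{-a}}\le\frac{ae^{-3a/2}}{\cosh^2a}<0.22 .$$
For the last step, the expression is at most $0.4e^{-0.6}$ when $a\le0.4$, and at most $2/(3e\cdot1.16)$ when $a\ge0.4$. This contradicts $\kappa>0.2308$.

Hence $p=m/(m+\psi(a))$ lies in $(0,1]$. Let $\mu_*$ put mass $1-p$ at $0$ and $p/2$ at each of $\pm a$. Then $\int\psi\,d\mu_*=0$, so $m_{\mu_*}(\pm1)=\pm m$ by symmetry. Finally, $\int\delta_{\mu_*}(x,1)^2d\mu_*=pu^2=\kappa$. ∎

### B. The plane

By scaling, it suffices to show that $\mu\{\delta_\mu(\cdot,\sqrt2)>s\}\le Ce^{-s}$. Let $x$ belong to this set, let $t$ maximize $\ell_t(x)$ over $[-1,1]^2$, and put $z=m_\mu(t)$.

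The optimality conditions give $x_i=z_i$ if $|t_i|<1$, and $t_i(x_i-z_i)=|x_i-z_i|$ if $|t_i|=1$. So $t$ lies on the boundary of the square, and
$$\ell_t(x)-\ell_t(z)=|x_1-z_1|+|x_2-z_2|>s. \tag{8}$$
By symmetry, it is enough to treat those $x$ for which $t=(\theta,1)$ with $|\theta|\le1$.

Define
$$J(w)=\max_{|\theta'|\le1}\ell_{(\theta',1)}(w),\qquad\nu=e^J\mu,\qquad f=e^{-J/2}.$$
The measure $\nu$ is finite and $\mu=f^2\nu$. The difference $B_\theta=J-\ell_{(\theta,1)}$ depends only on $w_1$. It is convex and nonnegative, and it vanishes at $x_1$.

For $b>0$, the set $\{B_\theta\ge b\}$ consists of at most two half-lines. At the endpoint of either one, some affine function $\ell_{(\theta',1)}-\ell_{(\theta,1)}$ equals $b$. This function is at most $0$ at $x_1$, so it is at least $b$ on that half-line. Its exponential has $\mu_t$-mean $1$. Markov's inequality gives $\mu_t\{B_\theta\ge b\}\le2e^{-b}$, and hence $\int B_\theta\,d\mu_t\le2$.

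By (6) and (8), $J(x)>s-2+\int J\,d\mu_t$. Jensen's inequality then gives
$$f(x)\le e^{1-s/2}\int f\,d\mu_t. \tag{9}$$

Let $\mathcal Mf(x)$ be the supremum of the $\nu$-averages of $f$ over strips $I\times\mathbb R$ of positive measure, where $I$ is an open interval containing $x_1$. Since
$$\mu_t=e^{-B_\theta}\nu=\int_0^\infty e^{-b}\,\mathbf 1\{B_\theta<b\}\,\nu\ db,$$
the measure $\mu_t$ is a mixture of normalized restrictions of $\nu$ to such strips. Thus $\int f\,d\mu_t\le\mathcal Mf(x)$.

Any finite family of intervals has a subfamily with the same union that covers no point more than twice. So $\mathcal M$ is of weak type $(1,1)$ with constant $2$, for every $\nu$. Marcinkiewicz interpolation with the $L^\infty$ bound gives
$$\int(\mathcal Mf)^2d\nu\le16\int f^2d\nu=16 .$$
By (9), the points under consideration lie in $E=\{f\le e^{1-s/2}\mathcal Mf\}$, and
$$\mu(E)=\int_Ef^2d\nu\le16\,e^{2-s}. \qquad\blacksquare$$

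### C. Dimension at least three

Set
$$c_0=\frac1{2+2\sqrt d},\qquad b=3+\frac{16}{c_0},\qquad L=s+d\ln r .$$
We may assume $s\ge b+1$, since the other case follows by enlarging $C$. Let $A$ be the set whose measure is to be bounded, and let $F(x)=\max_{\|t\|\le r}\ell_t(x)$.

For $x\in A$, the gradient $x-m_\mu(t)$ vanishes nowhere on the ball. So every maximizer has norm $r$, and the gradient there is a positive multiple of $t$. The maximizers form a convex set. Hence there is exactly one, $t(x)$, and it is continuous on $A$. With $z(x)=m_\mu(t(x))$, (6) gives
$$s<r\|x-z(x)\|=\langle t(x),x-z(x)\rangle\le F(x). \tag{10}$$

*Step 1: Level sets.* Cut $[-\frac12,\frac12]^d$ into at most $Cr^d$ cubes of diameter at most $1/r$. If one of them contains a point $x\in A$ with $F(x)>L$, then $\ell_{t(x)}\ge L-1$ on it, so its measure is at most $e^{1-L}$. Therefore
$$\mu(A\cap\{F>L\})\le Ce^{-s}.$$
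It remains to treat $A_j=\{x\in A:j-1<F(x)\le j\}$ for $1\le j\le\lceil L\rceil$. For $x,x'\in A_j$,
$$\langle t(x),x'-x\rangle\le F(x')-F(x)\le1. \tag{11}$$

Let $H_x=\{w:\langle t(x),w-x\rangle\ge-b\}$. Call a Borel set $E\subset A_j$ a *patch* if $E\subset H_x$ for every $x\in E$. Every patch satisfies
$$\int_E\frac{\mu(dx)}{\mu(H_x)}\le1. \tag{12}$$
The small cubes divide $A_j$ into at most $Cr^d$ patches. In particular, $\mu(H_x)>0$ for $\mu$-almost every $x\in A_j$.

*Step 2: Mass balance.* Fix $x\in A_j$ and put $\xi(w)=\langle t(x),w-z(x)\rangle$. The definition of $z(x)$ gives $\int\xi e^\xi d\mu=0$. By (10), $\xi\ge s-b\ge1$ on $H_x$. Hence
$$e^{s-b}\mu(H_x)\le\int_{\xi<0}|\xi|e^{\xi}d\mu\le\mu\{-L\le\xi<0\}+Le^{-L}. \tag{13}$$
If $-L\le\xi(w)<0$, then (10) shows that $x$ belongs to
$$A_j(w)=\{x\in A_j:0\le\langle t(x),x-w\rangle\le3L\}.$$

Step 3 covers $A_j(w)$ by at most
$$n(w)=CL^d\,r^\gamma(1+\|w\|)^{d/2} \tag{14}$$
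patches. Granting this, divide (13) by $\mu(H_x)$ and integrate over $x\in A_j$. Tonelli's theorem and (12) give
$$e^{s-b}\mu(A_j)\le\int n(w)\,\mu(dw)+Cr^dLe^{-L}.$$
The last term is at most $CL$. Summing over $j$ proves part (c).

*Step 3: Counting patches.* Fix $w$ and put $\rho(x)=\|x-w\|_\infty\le1+\|w\|$. The points with $\rho\le6L/r$ lie in $CL^d$ cubes of diameter $1/r$, and hence in that many patches.

For the remaining points we project from $w$, which removes one dimension. Classify them by a facet of $[-1,1]^d$ containing $(x-w)/\rho(x)$, and by the interval $(\rho_0,(1+1/L)\rho_0]$ containing $\rho(x)$. Here $\rho_0$ runs through the geometric progression of ratio $1+1/L$ starting at $6L/r$. There are at most $CL^2(1+\|w\|)$ nonempty classes.

Fix a class. After a signed permutation of coordinates, write
$$x-w=\rho\,(a,1),\qquad a\in[-1,1]^{d-1},\qquad t(x)=(\bar t,t_d).$$
Since $|\langle t(x),(a,1)\rangle|\le3L/\rho\le r/2$, we have $|t_d|\le r/2+\sqrt d\,\|\bar t\|$. Together with $r\le\|\bar t\|+|t_d|$, this gives $\|\bar t\|\ge c_0r$. Let $v=\bar t/\|\bar t\|$.

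Use primes for a second point $x'$ of the class. Then
$$\langle t(x),x'-x\rangle=\rho'\|\bar t\|\,\langle v,a'-a\rangle+\Big(\frac{\rho'}{\rho}-1\Big)\langle t(x),x-w\rangle, \tag{15}$$
and the last term has absolute value at most $3$. By (11),
$$\langle v,a'-a\rangle\le\varepsilon,\qquad\text{where }\varepsilon=\frac4{c_0r\rho_0}\le\frac1{16}. \tag{16}$$

Let $\mathcal C\subset[-1,1]^{d-1}$ be the closed convex hull of the points $a$ of the class. By (16), each point $a+v$ is at distance between $1-\varepsilon$ and $1$ from $\mathcal C$. Tile $\mathbb R^{d-1}$ by cubes of diameter $\sqrt\varepsilon$. The tiles containing a point $a+v$ lie in the shell
$$\{1-2\sqrt\varepsilon\le\operatorname{dist}(\cdot,\mathcal C)\le1+\sqrt\varepsilon\}.$$
By Steiner's formula and the monotonicity of intrinsic volumes [13], the volume of the $u$-neighborhood of $\mathcal C$ is a polynomial in $u$ whose coefficients are bounded in terms of $d$. So the shell has volume at most $C\sqrt\varepsilon$. The number of these tiles is therefore at most
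$$C\varepsilon^{-(d-2)/2}\le Cr^\gamma(1+\|w\|)^\gamma .$$

If $a+v$ and $a'+v'$ lie in the same tile, then
$$2\langle v-v',a-a'\rangle\le\|a+v-a'-v'\|^2\le\varepsilon .$$
Also $\langle v',a-a'\rangle\le\varepsilon$ by (16), so $\langle v,a-a'\rangle\le2\varepsilon$. Now (15) gives
$$\langle t(x),x'-x\rangle\ge-4\rho_0r\varepsilon-3=-b .$$
Thus the points of a class that are assigned to one tile form a patch. Multiplying the number of classes by the number of tiles, and using $1+\gamma=d/2$, proves (14). ∎

## Appendix C. Proof of Proposition 1

Constants in this appendix may depend on the fixed parameters, but not on $k$ or $P'$.

Let $\omega$ be uniform on the unit sphere of $\mathbb R^{d-1}$, and let $\Phi(a)=\mathbb Ee^{a\omega_1}$. The density of $\omega_1$ is proportional to $(1-u^2)^{\gamma-1}$ on $(-1,1)$. Laplace's method at $u=1$, applied to $\Phi$ and to $\Phi-\Phi'$, gives for all $a\ge0$
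$$\frac{c\,e^a}{(1+a)^\gamma}\le\Phi(a)\le\frac{C\,e^a}{(1+a)^\gamma},\qquad1-\frac{\Phi'(a)}{\Phi(a)}\ge\frac c{1+a}. \tag{17}$$

The function $\chi(v,h)=\|v\|-\rho h/h_0$ is convex, with Lipschitz constant $(1+\rho^2/h_0^2)^{1/2}$. It is nonpositive on $\mathcal K$ and equals $\lambda$ on the target. By (2), it suffices to show that $\chi(g(y))\le o(\lambda)$ uniformly over $\|y\|\le T+C$.

Write $y=(\bar y,y_d)$, $R=\|\bar y\|$ and $\rho_1=\tau\rho+\lambda$. Let $p$ be the posterior probability of the target, and $z_1$ the posterior mean conditioned on the target. The posterior mean of the remaining mass lies in $\mathcal K$. Convexity and (17) therefore give
$$\chi(g(y))\le p\,\chi(z_1)=p\Big(\rho_1\frac{\Phi'(\rho_1R)}{\Phi(\rho_1R)}-\tau\rho\Big)\le p\Big(\lambda-\frac{c\rho_1}{1+\rho_1R}\Big).$$

If the last bracket is nonpositive, we are done. Otherwise $1+\rho_1R\ge c/\lambda$. Keep only the apex and the base in the denominator of Bayes' formula, and use $1+W\ge W^\tau$ for $W\ge0$. With (17), this gives
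$$p\le C\,\frac{e^{\tau h_0y_d}\,\Phi(\rho_1R)}{1+e^{h_0y_d}\,\Phi(\rho R)}\le C\,\frac{\Phi(\rho_1R)}{\Phi(\rho R)^\tau}\le Ce^{\lambda R}\lambda^\gamma T^{\tau\gamma}\le C(\ln T)^\gamma\,T^{-\tau\gamma}.$$
Hence $\chi(g(y))\le p\lambda=o(\lambda)$. ∎

## Appendix D. The Scalar Constant in Theorem 1

*Lower bound.* Let $R=T+2$, and let $\xi$ have the law $\mu_*$ of Appendix B-A. Choose $P$ so that $e^{-x^2/2}P(dx)$ is proportional to the law of $\xi/R$. By (4), $g(y)=m_{\mu_*}(y/R)/R$. For large $k$ we have $|X|\le1$, so
$$\Delta_P(X,T+1)\ge\delta_{\mu_*}(RX,1)/R .$$
The weights of the atoms of $P$ converge to those of $\mu_*$. By (2), $D_2(k;P)\ge(1-o(1))\kappa/T^2$.

*Upper bound.* The localization in Section III-D loses a constant factor, so we use a finer one. Let $r=T-3$. Partition $\mathbb R$ into intervals $Q$ of length $r^{-1/2}$, and let $Q'$ be the closed interval obtained by extending $Q$ by $r^{-3/4}$ on each side. By averaging over shifts, we can choose the partition so that
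$$\sum_QP(Q')\le1+2r^{-1/4}. \tag{18}$$

With $M_Q$ as in (5), we now have $\sum_QM_Q\le C\sqrt r$. Let $G$ be the union of the intervals with $P(Q)\ge r^{-9}M_Q$. Then $P(G^c)\le Cr^{-8}$.

Fix $Q\subset G$, with left endpoint $a$. Let $\mu$ be the restriction of $P^{c_Q}$ to $Q'$, and put $m_\pm=m_\mu(\pm r)\in Q'$. By (4),
$$g(c_Q+r)-m_+=\frac{\int(x-m_+)\,e^{r(x-a)}P^{c_Q}(dx)}{\int e^{r(x-a)}P^{c_Q}(dx)} .$$
The denominator is at least $P(Q)/2$. In the numerator, $Q'$ contributes zero and the region to its right contributes a nonnegative amount. The region to its left contributes at least $-Ce^{-r^{1/4}}M_Q$. Therefore
$$g(c_Q+r)\ge m_+-\eta,\qquad\text{where }\eta=Cr^9e^{-r^{1/4}} .$$
In the same way, $g(c_Q-r)\le m_-+\eta$. Since $g$ is continuous and nondecreasing,
$$\Delta_P(x,T-2)\le\delta_\mu(x,r)+\eta\qquad(x\in Q).$$

On $Q$ we have $P\le e^{1/r}\mu$, and the total mass of $\mu$ is at most $P(Q')$. Theorem 2(a) thus gives
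$$\int_Q\delta_\mu(x,r)^2P(dx)\le e^{1/r}\kappa\,r^{-2}P(Q').$$
Sum over $Q\subset G$ using (18), and apply (3) with $q=2$. Uniformly in $P$, we obtain $D_2(k;P)\le(1+o(1))\kappa/T^2$. ∎
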